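\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{center}
{\LARGE\bf Stability of Two-Mode Switched Systems:\\[2mm] the Lie Algebras with a Finite Criterion}
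\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}
\begin{quotation}
\noindent{\bf Abstract}
Consider the switched system $\dot x=u(t)Ax+(1-u(t))Bx$, where $u(.)$ is an arbitrary measurable function with values in $\{0,1\}$, and $A,B$ range over an irreducible Lie algebra $\fg$ of real $n\times n$ matrices containing the identity. For $n=2$, asymptotic stability is decided by a finite table of inequalities, completed by Balde and Boscain. We determine all the $\fg$ for which such a table exists, when its entries may involve polynomials, exponentials, logarithms and restricted analytic functions.

A table exists if and only if the noncompact part of the Levi factor of $\fg$ is $0$, $\fsl_2(\R)$, $\fsl_2(\C)$, or $\fsl_3(\R)$ acting by copies of a symmetric power of $\R^3$ or of its dual. For every other $\fg$, stability is lost and regained arbitrarily many times along curves of degree at most five, so that the stable pairs are not definable in any o-minimal structure. In particular, there is a finite criterion for all real pairs exactly when $n\le3$, and for all complex pairs exactly when $n\le2$. For $\fsl_2(\C)$ and $\fsl_3(\R)$ we give the form of the criterion, but we do not compute the table.
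\end{quotation}

\noindent{\bf AMS:} 93D20, 93C30, 17B20, 03C64

\section{Introduction}

A linear switched system with two modes is an equation
\begin{equation}\label{sys}
\dot x(t)=u(t)Ax(t)+(1-u(t))Bx(t),\qquad x\in\R^n,
\end{equation}
in which the matrices $A,B$ are known and the measurable function $u(.):[0,\infty[\to\{0,1\}$ is not. We write $M_u=uA+(1-u)B$. When $u(.)$ takes values in $[0,1]$ we speak of the \emph{convexified system}.

\begin{definition}
Let $R_{u(.)}(t)$ be the transition matrix of \eqref{sys}. The \emph{maximal Lyapunov exponent} is
\[
\Lambda(A,B)=\lim_{t\to\infty}\frac1t\log\sup_{u(.)}\|R_{u(.)}(t)\|.
\]
The system is \emph{globally uniformly asymptotically stable} (GUAS) if $\sup_{u(.)}\|R_{u(.)}(t)\|\to0$ or, equivalently, if $\Lambda(A,B)<0$.
\end{definition}

The following facts are standard. Convexification does not change $\Lambda$. We have $\Lambda(A-\lambda I,B-\lambda I)=\Lambda(A,B)-\lambda$. For a block triangular pair, $\Lambda$ is the largest of the exponents of the diagonal blocks, so that the stability problem reduces to irreducible pairs.

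Two classical results describe situations in which stability can be read off from the matrices. The first is due to Liberzon, Hespanha and Morse \cite{LHM} for solvable Lie algebras, and to Agrachev and Liberzon \cite{AL} in general.

\begin{theorem}[Agrachev, Liberzon]\label{t-AL}
If the Lie algebra generated by $A$ and $B$ has a compact Levi factor, then \eqref{sys} is GUAS if and only if $A$ and $B$ are Hurwitz.
\end{theorem}

In \cite{AL} the smallest noncompact case is reduced to a planar system. The planar problem was solved by Boscain \cite{Bos} for diagonalizable matrices (see also \cite{MBC}) and by Balde and Boscain \cite{BB} for the others. A unified statement is in \cite{BBM}.

\begin{theorem}[Balde, Boscain, Mason]\label{t-planar}
For $n=2$, the GUAS property is decided by the signs of finitely many explicit functions of the invariants of $(A,B)$, built from algebraic operations, $\exp$, $\arctan$ and $\operatorname{arctanh}$.
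\end{theorem}

The proof singles out a \emph{worst-trajectory}, made of two arcs per half turn, and computes its growth.

Much less is known outside the plane. In $\R^3$, with $A-B$ of rank one, periodic worst-trajectories of irreducible Hurwitz pairs have at most four arcs; see \cite{PR,CGM} and the discussion of Barabanov's work in \cite{CGM}. Bochi and Morris \cite{BM} proved that periodic switching functions detect instability in $\R^3$ and in $\C^2$. Their switching functions are only measurable, so the resulting test is still infinite dimensional. Morris \cite{Mor} showed that periodic switching functions do not suffice in $\R^4$. Uniform stability is undecidable for three modes in dimension $94$ \cite{SLL}. In discrete time, Kozyakin \cite{Koz} showed that there is no semialgebraic criterion, even for $2\times2$ matrices.

In this paper we ask how far the sequence begun by Theorems \ref{t-AL} and \ref{t-planar} can be continued. \emph{For which Lie algebras $\fg$ is the stability of the pairs $A,B\in\fg$ decided by a finite table of inequalities?} The planar table is transcendental, so semialgebraic sets are too narrow a framework. We use o-minimal structures instead (Definition \ref{d-finite}). We answer the question completely under the following assumption.
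\begin{description}
\item[(H0)] $\fg$ is a Lie algebra of real $n\times n$ matrices which contains $I$ and acts irreducibly on $\R^n$.
\end{description}
Let $\fs$ be the sum of the noncompact simple ideals of $\fg$, and $\fk$ a maximal compact subalgebra of $\fs$. The rank of $\fk$ is the number of independent frequencies of a rotation in $\fs$. It governs the answer, with one family of exceptions.
\begin{description}
\item[A.] The rank is $0$. This is the situation of Theorem \ref{t-AL}.
\item[B.] The rank is $1$, and the growth of solutions is determined by a motion on a circle or on a two-dimensional sphere. Then there is a finite criterion. On the sphere, we combine the Jordan curve theorem with a second order optimality condition to bound the complexity of the worst-trajectory.
\item[C.] In the remaining cases there is no finite criterion.
\begin{description}
\item[C1.] The rank is at least $2$. Stability then detects the resonances between two frequencies.
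\item[C2.] The rank is $1$, but the motion takes place on the three-dimensional manifold of flags of $\R^3$. Here we build systems which are best destabilized by a train of pulses inside a time window. Stability then detects whether the window holds an integer number of pulses.
\end{description}
\end{description}

In case {\bf B} we use extremal norms \cite{Bar}, the periodic trajectories of \cite{BM}, and ideas from optimal control: the second variation at switching times \cite{AG}, and the study of singular curves and envelopes on surfaces \cite{Sus,BP}. Incommensurable frequencies, which appear in case {\bf C1}, were used for a different purpose in \cite{Mor}.

The paper is organized as follows. Section \ref{s-normal} contains the definitions and the reduction to normal forms. The results are stated in Section \ref{s-main}. In Section \ref{s-dep} we study the sets on which the vector fields are linearly dependent, and in Section \ref{s-worst} we describe the worst-trajectory and prove case {\bf B}. Case {\bf C} is proved in Section \ref{s-wild}, which is independent of the two previous ones.

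\section{Basic Definitions and Normal Forms}\label{s-normal}

\subsection{Finite criteria}

A \emph{restricted analytic function} is a function which agrees on a closed cube with a function analytic near that cube, and vanishes elsewhere. We set $\log t=0$ for $t\le0$.

\begin{definition}\label{d-finite}
A Lie algebra of matrices $\fg$ \emph{has a finite criterion} if the set of GUAS pairs in $\fg\times\fg$ is a finite Boolean combination of sets $\{F>0\}$, where each $F$ is a composition of polynomials, $\exp$, $\log$ and restricted analytic functions.

We say that $\fg$ is \emph{wild} if for every $k$ there are a polynomial curve $s\mapsto(A(s),B(s))\in\fg\times\fg$ of degree at most $5$ and points $s_1<\dots<s_k$ at which the system is alternately GUAS and not GUAS.
\end{definition}

By \cite{DMM}, the Boolean combinations above are exactly the sets definable in the structure $\R_{\rm an,exp}$. We call them \emph{definable}. In particular, this class is closed under projection, and it contains the sets of Theorem \ref{t-planar}. The structure $\R_{\rm an,exp}$ is \emph{o-minimal}: its definable subsets of $\R$ have finitely many connected components.

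We use the $C^1$ cell decomposition and monotonicity theorems for o-minimal structures \cite{vdD}. In a definable family, the number of cells and of connected components is bounded independently of the parameters. Polynomial curves of degree at most $5$ form such a family. Hence \emph{the GUAS pairs of a wild Lie algebra are not definable in any o-minimal expansion of the real field.}

We also need the following consequence of \cite{CLR}. For a semialgebraic family of functions on intervals, the set of parameters for which the integral converges absolutely is definable, and the integral is a definable function on this set.

\subsection{Normal forms}

We refer to \cite{Kna} for the Lie theory. Under {\bf (H0)} the algebra $\fg$ is reductive. By Schur's lemma its center is $\R I$, or $\R I+\R J$ with $J^2=-I$. Thus we have a sum of ideals
\[
\fg=\R I\oplus\fc\oplus\fs ,
\]
where $\fc$ is spanned by the compact simple ideals and, if present, by $J$. Fix a Cartan decomposition $\fs=\fk\oplus\fp$. The algebra $\fc+\fk+i\fp$ generates a compact group acting on $\C^n$. Taking the real part of an invariant Hermitian product, we may assume that the matrices in $\fc$ and $\fk$ are skew-symmetric, and that those in $\fp$ are symmetric.

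Let $\fa\subset\fp$ be a maximal abelian subspace. The module $\C^n$ is irreducible, or it is the sum of two conjugate irreducible modules. Hence the weights of $\fa$ on $\R^n$ are those of one irreducible complex module, and there is a highest weight $\chi$. It dominates the other weights on the positive Weyl chamber, and no weight is longer. Since $\fs$ acts faithfully, $\chi$ has a nonzero component on every simple ideal of $\fs$.

By the classification of real simple Lie algebras, $\fk$ has rank $1$ exactly when $\fs$ is $\fsl_2(\R)$, $\fsl_2(\C)$ or $\fsl_3(\R)$. In these cases we use the standard Cartan decomposition, and we denote by $\rho$ the representation on $\R^n$.

\begin{definition}\label{d-ab}
If $\fs$ is $\fsl_2(\R)$ or $\fsl_2(\C)$, define $a$ by $\chi(\diag(h,-h))=ah$, and set $b=0$. If $\fs=\fsl_3(\R)$, define $a,b$ by $\chi(\diag(h_1,h_2,h_3))=ah_1-bh_3$.
\end{definition}

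The numbers $a,b$ are nonnegative integers. For $\fsl_3(\R)$ they are exchanged by the automorphism $X\mapsto-X^T$, so we always assume $a\ge b$, and then $a>0$. In this case $b=0$ means that $\R^n$ is a sum of copies of a symmetric power of $\R^3$. The adjoint representation has $a=b=1$.

\begin{lemma}\label{l-normal}
Assume {\bf (H0)} and $\operatorname{rank}\fk=1$. Write $A=\alpha I+A_c+\rho(A_0)$ and $B=\beta I+B_c+\rho(B_0)$, with $A_c,B_c\in\fc$. Let $g(t)$ be the transition matrix of $(A_0,B_0)$ for the switching function $u(.)$. Then
\begin{equation}\label{e-norm}
\|R_{u(.)}(t)\|=e^{\int_0^t(u\alpha+(1-u)\beta)}\,\|g(t)\|^a\,\|g(t)^{-1}\|^b .
\end{equation}
In particular, if $b=0$ then $\Lambda(A,B)=a\,\Lambda(A_0+\frac\alpha aI,\,B_0+\frac\beta aI)$.
\end{lemma}

\begin{proof}
The representation $\rho$ integrates to the corresponding special linear group. The three ideals commute, so $R_{u(.)}(t)$ is the product of the scalar in \eqref{e-norm}, an orthogonal matrix and $\rho(g(t))$. Write the singular value decomposition $g=k_1e^Hk_2$, with $H$ in the closed positive chamber. Then $\|\rho(g)\|=e^{\chi(H)}=\|g\|^a\|g^{-1}\|^b$.
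\end{proof}

Thus, when $b=0$, the problem is reduced to a pair acting on $\R^2$, $\C^2$ or $\R^3$. We treat the last two cases together, by means of the following \emph{models}.
\begin{description}
\item[Real model.] $V=\R^3$ and $\cC=V\setminus\{0\}$.
\item[Complex model.] $V$ is the space of Hermitian $2\times2$ matrices with the Frobenius norm, and $\cC=\{zz^*:z\in\C^2\setminus\{0\}\}$. A complex matrix $A$ acts on $V$ by $x\mapsto Ax+xA^*$. We denote this operator again by $A$. This doubles $\Lambda$ and preserves the Hurwitz property.
\end{description}
In both models $\cC$ is an invariant three-dimensional cone spanning $V$, and $S=\{x\in\cC:|x|=1\}$ is a two-dimensional sphere. We identify subsets of $S$ with the cones over them. Let $X,Y$ be the radial projections on $S$ of the vector fields $Ax,Bx$. Set
\begin{align*}
\cZ&=\{x:\ Ax,\,Bx\text{ are linearly dependent}\},\\
\Sigma&=\{x:\ Ax,\,Bx,\,[A,B]x\text{ are linearly dependent}\},\\
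\Omega&=\{x:\ x,\,Ax,\,Bx\text{ are linearly independent}\}.
\end{align*}
The velocity of a $C^1$ curve $P(s)$ in $\Omega\subset S$ can be written uniquely as $P'=\xi X+\eta Y$. We call the curve \emph{admissible} if $\xi\eta>0$ and \emph{transverse} if $\xi\eta<0$. A \emph{lift} of $P$ is a solution of $x'=(\xi A+\eta B)x$ lying over $P$. If $\xi,\eta>0$, a lift is a reparametrized trajectory of the convexified system.

For the pairs with $\Sigma\ne S$, the sets $\Sigma\cap\Omega$ form a semialgebraic family of dimension at most one. We fix a semialgebraic partition of this family into points and regular $C^1$ arcs, on each of which $\xi$ and $\eta$ have constant signs. Here and below the possible signs are $-,0,+$. The admissible arcs of this partition are called \emph{branches}.

\begin{definition}
A \emph{bang arc} is a piece of trajectory of $A$ or of $B$. It is \emph{short} if its duration $t$ satisfies $t\,|\operatorname{Im}\lambda|\le2\pi$ for all the eigenvalues $\lambda$ of that operator on $V$. A \emph{singular arc} is a piece of trajectory of the convexified system whose projection on $S$ lies, apart from its endpoints, in one branch. An \emph{$N$-cycle} is a periodic trajectory in $\cC$ made, over one period, of at most $N$ short bang arcs and singular arcs.
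\end{definition}

\section{Main Results}\label{s-main}

The letters in the next statement refer to the cases described in the introduction.

\begin{theorem}\label{t-main}
Assume {\bf (H0)}. Exactly one of the following cases occurs.
\begin{description}
\item[A.] $\fs=0$. Then \eqref{sys} is GUAS if and only if $A$ and $B$ have negative trace.
\item[B.] $\fs$ is $\fsl_2(\R)$, or $\fsl_2(\C)$, or $\fsl_3(\R)$ with $b=0$. Then $\Lambda$ is a definable function on $\fg\times\fg$, and $\fg$ has a finite criterion.
\item[C.] Either {\bf (C1)} $\operatorname{rank}\fk\ge2$, or {\bf (C2)} $\fs=\fsl_3(\R)$ with $b>0$. Then $\fg$ is wild.
\end{description}
\end{theorem}

Case {\bf A} is immediate, since $A$ and $B$ are then scalar plus skew-symmetric. For $\fsl_2(\R)$, the criterion is the table of Theorem \ref{t-planar}, applied to the reduced pair of Lemma \ref{l-normal}. For the other two algebras of case {\bf B} it has the following form.

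\begin{proposition}\label{p-crit}
There is an absolute constant $N$ with the following property. In the real and in the complex model, a pair $(A,B)$ is GUAS if and only if all the $M_u$, $u\in[0,1]$, are Hurwitz and, for every $\lambda\ge0$, the pair $(A-\lambda I,B-\lambda I)$ has no $N$-cycle.
\end{proposition}

Theorem \ref{t-AL} depends only on the abstract Lie algebra. Its counterpart for finite criteria is the following, in which no irreducibility is assumed.

\begin{corollary}\label{c-abstract}
Let $\fh$ be a finite dimensional real Lie algebra, and $\fs$ the sum of the noncompact simple ideals of a Levi factor. The algebra $\rho(\fh)+\R I$ has a finite criterion for every finite dimensional real representation $\rho$ if and only if $\fs$ is $0$, $\fsl_2(\R)$ or $\fsl_2(\C)$.
\end{corollary}

\begin{proof}
If $\fs$ is in the list, every composition factor of $\rho$ falls in case {\bf A} or {\bf B}. So $\Lambda$ is a maximum of finitely many definable functions. Otherwise, project $\fh$ onto $\fs$, and let $\rho$ be an irreducible component of the tensor product of the adjoint representations of the simple ideals of $\fs$. It is faithful on $\fs$, and it falls in case {\bf C}.
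\end{proof}

Since $\mathfrak{so}(4)$ and $\mathfrak{su}(3)$ have rank $2$, we also obtain:

\begin{corollary}
The algebra of all real $n\times n$ matrices has a finite criterion if $n\le3$ and is wild if $n\ge4$. The algebra of all complex $n\times n$ matrices has a finite criterion if $n\le2$ and is wild if $n\ge3$.
\end{corollary}

\begin{remark}
The constant $N$ comes from o-minimality, and we have not computed it. Case {\bf C} extends at once to more than two modes, by repeating a mode. Our proof of case {\bf B} is for two modes only.
\end{remark}

\section{The sets where the vector fields are dependent}\label{s-dep}

In this section and in the next one we work with the convexified system, in one of the two models. Except in Section \ref{ss-B}, we assume:
\begin{description}
\item[(H1)] $\Lambda(A,B)=0$, and $M_u$ is Hurwitz for every $u\in[0,1]$.
\end{description}
By Theorem \ref{t-AL}, the Lie algebra generated by $A$ and $B$ is then not solvable. In particular $[A,B]\ne0$.

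\begin{lemma}\label{l-basic}
Assume {\bf (H1)}.
\begin{itemize}
\item[(i)] There is a norm $v$ on $V$ which does not increase along trajectories.
\item[(ii)] A bang arc in $\cC$ along which $v$ is constant is short.
\item[(iii)] $\Sigma\ne S$. Thus $\Sigma$ is an algebraic set of dimension at most one.
\end{itemize}
\end{lemma}

\begin{proof}
(i) An irreducible real or complex pair with $\Lambda=0$ has bounded transition matrices \cite{Bar,Wir}. Our pair is not triangularizable. So it is irreducible on $\C^2$ or $\R^3$, or it is block triangular on $\R^3$, with an exponentially stable $1\times1$ block and an irreducible $2\times2$ block of exponent $0$. In the last case boundedness follows by variation of constants. Set $v(x)=\sup_{u(.),\,t\ge0}|R_{u(.)}(t)x|$. In the complex model $v(zz^*)$ is the square of a complex norm on $\C^2$, which does not increase along trajectories.

(ii) Suppose that $A$ has an eigenvalue on $V$ with imaginary part $\beta>0$. Consider $M=e^{\pi A/\beta}$ on $\R^3$ or $\C^2$. Up to a complex factor of modulus one in the second case, $M$ is diagonalizable with eigenvalues $\mu_1$ and $-\mu_2$, where $\mu_1,\mu_2\in]0,1[$. Hence $M^2=(\mu_1-\mu_2)M+\mu_1\mu_2I$. Since $|\mu_1-\mu_2|+\mu_1\mu_2<1$, the map $M^2$ strictly decreases $v$ on $\cC$.

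(iii) The operator $A^{-1}B$ is not scalar, so $\cZ\ne S$. Suppose $\Sigma=S$. Outside $\cZ$, the plane field spanned by $Ax,Bx$ is then involutive. So it contains $Dx$ for every $D$ in the Lie algebra generated by $A,B$. This algebra contains a simple subalgebra $\fh$ of dimension three. In suitable coordinates $\fh$ is $\mathfrak{so}(3)$, $\mathfrak{so}(2,1)$ or $\fsl_2(\R)\oplus0$ on $\R^3$, or $\mathfrak{su}(2)$ or $\mathfrak{su}(1,1)$ on $\C^2$. In each case the generic orbits of $\fh$ in $\cC$ are open pieces of the level surfaces of a linear or quadratic form on $V$ which does not vanish identically on $\cC$. This form must then be constant along the trajectories of $A$ in $\cC$. This is impossible, since they tend to $0$.
\end{proof}

\begin{lemma}\label{l-periodic}
Assume {\bf (H1)}. There is a periodic trajectory $x(.)$ in $\cC$, with $v(x)\equiv1$, whose projection $\gamma$ on $S$ is a Jordan curve. Moreover, there is a covector $p(.)$ with the same period such that
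\[
\dot p=-pM_u,\qquad px=1,\qquad pAx\le0,\qquad pBx\le0,\qquad pM_ux=0\ \text{ a.e.}
\]
\end{lemma}

\begin{proof}
Since $\Lambda=0$, compactness gives a trajectory which stays in the topological sphere $\cC\cap\{v=1\}$ for all $t\ge0$. The set of these trajectories is compact, and it is closed under time shifts and concatenation. By \cite[Corollary 2.5]{BM}, every nonempty set of curves on a sphere with these three properties contains a periodic curve. The $M_u$ are invertible, so $x(t)-x(0)=tM_{\bar u}x(0)+O(t^2)$ is nonzero for small $t>0$, uniformly in the trajectory; here $\bar u$ is the mean of $u$ on $[0,t]$. Hence the periodic trajectory has a shortest closed sub-loop. This loop is simple, and we take it as $x(.)$.

Let $R$ be its monodromy matrix. The map $p\mapsto pR$ preserves the nonempty compact convex set $\{p\in V^*:p\le v,\ px(0)=1\}$, so it has a fixed point. The corresponding periodic solution of $\dot p=-pM_u$ satisfies $p(t)\le v$ and $p(t)x(t)=1$. Differentiating $p(t)e^{sA}x(t)\le1$ at $s=0^+$ gives $pAx\le0$, and similarly for $B$. Finally, $s\mapsto p(t)x(s)$ is maximal at $s=t$, which gives the last relation.
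\end{proof}

We call $x(.)$ the \emph{worst-trajectory}. The \emph{switching function} $\phi=p(A-B)x$ is $C^1$, with $\dot\phi=p[A,B]x$. On a connected component of $\{\phi>0\}$ we have $u=1$, and we call the corresponding arc an \emph{$A$-excursion}. The components of $\{\phi<0\}$ give the \emph{$B$-excursions}. Excursions are short bang arcs.

For $x\in\Omega$, let $\ell_x$ be the linear form on $T_x\cC$ with $\ell_xx=1$ and $\ell_xAx=\ell_xBx=0$. We extend it by zero on the orthogonal complement of $T_x\cC$. Set
\[
f(x)=\ell_x[A,B]x,\qquad\text{so that}\qquad\Sigma\cap\Omega=\{f=0\}.
\]
At a zero of $\phi$ we have $pAx=pBx=0$ and $px=1$. Therefore
\begin{equation}\label{e-zero}
\phi=0\quad\Longrightarrow\quad x\in\cZ,\quad\text{or}\quad\bigl(x\in\Omega,\ \ p=\ell_x\text{ on }T_x\cC,\ \ \dot\phi=f(x)\bigr).
\end{equation}

\begin{lemma}\label{l-jordan}
Let $\sigma\subset S$ be a compact embedded $C^1$ arc.
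\begin{itemize}
\item[(i)] If at every common point $\gamma$ crosses $\sigma$ (slightly prolonged) from left to right, then there is at most one common point. In particular, $\gamma$ meets a transverse arc at most once.
\item[(ii)] If $\sigma\subset\Omega$ is an orbit arc of $X$ or of $Y$ going from $P\in\gamma$ to $P'\in\gamma$, then $\gamma$ follows $\sigma$ from $P$ to $P'$.
\item[(iii)] $\gamma$ meets $\cZ$ in at most eight points.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $P,P'$ be common points which are consecutive on $\sigma$. The arc of $\gamma$ from $P$ to $P'$ and the piece of $\sigma$ between them form a Jordan curve. The rest of $\gamma$ does not meet this curve. Yet it leaves $P'$ in the component lying to the right of $\sigma$, and it reaches $P$ from the component lying to the left. This is absurd. On a transverse arc $X$ and $Y$ point to the same side, which gives the second assertion.

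(ii) Say that $\sigma$ is an orbit of $Y$. Choose coordinates near $\sigma$ with $Y=\partial/\partial h_2$, $\sigma\subset\{h_1=0\}$ and $Xh_1>0$. If $\gamma$ leaves $\sigma$ before reaching $P'$, it contains points close to the exit point with $h_1>0$. The straight segment from such a point to $P'$ is transverse, which contradicts (i).

(iii) The points of $\cZ$ are eigenvectors of $A^{-1}B$. In the complex model there are at most four real eigenvalues $c$. If $(B-cA)(zz^*)=0$, then $z$ is an eigenvector of the nonscalar complex matrix $B-cA$. So $\cZ$ has at most eight points.

In the real model, $\cZ$ consists of at most six points, or of a great circle and at most two points. On the plane of the circle $B=cA$, and $c>0$ because the $M_u$ are invertible. If this plane is invariant, its trajectories tend to $0$, and $\gamma$ avoids it. Otherwise $X$ is tangent to the circle at two points only, and (i) applies to the compact subarcs of the two open half circles.
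\end{proof}

\section{Structure of the worst-trajectory}\label{s-worst}

Our aim is to bound the number of excursions in a period. In this section, a number is called \emph{bounded} if it does not exceed an absolute constant. We state the arguments for $A$-excursions. They apply to $B$-excursions after exchanging $A$ and $B$.

\subsection{A second order condition}

For $x\in\Omega$ set $\varphi(x,t)=-\ell_xe^{-tA}Be^{tA}x$. By \eqref{e-zero}, this is the switching function along an $A$-excursion starting at $x$. Let $\cT_0$ be the set of $x\in\Omega$ for which there is $\tau=\tau(x)>0$ such that
\[
\varphi(x,\cdot)>0\text{ on }]0,\tau[,\qquad\varphi(x,\tau)=0,\qquad y=\Phi(x):=e^{\tau A}x\in\Omega,
\]
and the arc from $x$ to $y$ is short. For such $x$ we have $\ell_ye^{\tau A}=\ell_x$ on $T_x\cC$, and hence $\varphi(y,t)=\varphi(x,\tau+t)$. It follows that $f(x)\ge0\ge f(y)$, and that $\Phi$ is injective. We also write $\Phi$ for the injective map induced on $S$.

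By the real Jordan form, $(A,t)\mapsto e^{tA}$ is definable on short arcs. So $\cT_0$, $\tau$ and $\Phi$ form definable families with parameter $(A,B)$.

Put $C=e^{-\tau A}Be^{\tau A}$. The vectors $Ax,Cx$ span the kernel of $\ell_x$ in $T_x\cC$. Thus $Bx=\nu Ax+\mu Cx$, with $\mu\ne0$. Define
\[
f_0=f(x),\qquad f_1=f(y)=\ell_x[A,C]x,\qquad f_2=\ell_x[B,C]x,\qquad q(x)=\mu f_2-\nu f_0-\mu\nu f_1 .
\]

\begin{lemma}\label{l-second}
\begin{itemize}
\item[(i)] If an $A$-excursion starts at $x\in\cT_0$ and $(f_0,f_1)\neq(0,0)$, then $q(x)\le0$.
\item[(ii)] Let $x(s)$, with $x'=(\xi_0A+\eta_0B)x$, be a lift of a $C^1$ curve in $\cT_0$ along which $\tau$ is $C^1$. Then $y(s)=\Phi(x(s))$ satisfies $y'=(\xi_1A+\eta_1B)y$, where $\eta_1=\mu\eta_0$ and
\begin{equation}\label{e-key}
q\,\eta_0^2=f_0\,\xi_0\eta_0-f_1\,\xi_1\eta_1 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The vectors $x,Ax,Cx$ span $T_x\cC$. By the implicit function theorem, there are smooth functions $\alpha,\beta,G$ of $\eps$, vanishing at $0$, such that
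\[
e^{-\beta C}e^{-\alpha A}e^{\eps B}x=e^Gx,\qquad\text{that is,}\qquad e^{-\beta B}e^{(\tau-\alpha)A}e^{\eps B}x=e^Gy .
\]
At first order, $\alpha'(0)=\nu$, $\beta'(0)=\mu$ and $G'(0)=0$. Apply $\ell_x$ to the first equation and use $(B-\nu A-\mu C)x=0$. At second order this gives
\[
G''(0)=\ell_x\bigl(-\nu[A,B]-\mu[C,B]+\mu\nu[C,A]\bigr)x=q .
\]
If $f_1<0$, the worst-trajectory follows $B$ for some time $\delta>0$ after $y$. For small $\eps>0$ the point $e^Ge^{\delta B}y$ can be reached from $x$, so $e^G\le v(x)=1$. If $f_0>0$, the worst-trajectory follows $B$ for some time $\delta>0$ before $x$. For small $\eps$ with $\mu\eps<0$, the point $e^Gy$ can be reached from $e^{-\delta B}x$, so again $G\le0$. In both cases $G''(0)\le0$.

(ii) Differentiating $y=e^{\tau A}x$ gives the stated form, with $\xi_1=\xi_0+\tau'+\nu\eta_0$ and $\eta_1=\mu\eta_0$. Let $r=(\ell_{x(s)})'+\ell_x(\xi_0A+\eta_0B)$. Differentiate $\ell_xAx=\ell_xBx=\ell_xCx=0$, using $C'=\tau'[C,A]$. We get
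\[
rAx=-\eta_0f_0,\qquad rBx=\xi_0f_0,\qquad rCx=(\xi_0+\tau')f_1+\eta_0f_2 .
\]
Applying $r$ to $Bx=\nu Ax+\mu Cx$ yields $\xi_0f_0=\eta_0q+\mu\xi_1f_1$. Multiply by $\eta_0$.
\end{proof}

Let $\cT\subset\cT_0$ be the set on which $q\le0$ or $f_0=f_1=0$. Every $A$-excursion starts in $\cT$, except for the boundedly many which have an endpoint in $\cZ$.

\subsection{Reduction to strips}

\begin{lemma}\label{l-cells}
The set $\cT\subset S$ is the union of a bounded number of definable pieces of the following three kinds:
\begin{itemize}
\item points;
\item injective regular $C^1$ curves, defined on open intervals, along which $\tau$ is $C^1$ and $\xi_0,\eta_0,\xi_1,\eta_1$ have constant signs;
\item open sets on which $\tau$ is $C^1$ and $f>0$, and in which any two points are joined by an embedded $C^1$ arc along which $\xi_0$ and $\eta_0$ have constant signs.
\end{itemize}
\end{lemma}

\begin{proof}
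Outside a definable set of dimension at most one, $X$ has a definable first integral with nonzero differential. In the complex model, $X$ reads $\dot w=\lambda w$ or $\dot w=1$ in a suitable coordinate on $\C P^1$. We take $\operatorname{Im}(\lambda^{-1}\log w)$, with the principal logarithm, or $\operatorname{Im}w$. In the real model, using real Jordan coordinates for $A$, we take one of
\[
(\lambda_2-\lambda_3)\log|y_1|+(\lambda_3-\lambda_1)\log|y_2|+(\lambda_1-\lambda_2)\log|y_3|,\qquad
\beta\log\frac{\sqrt{y_1^2+y_2^2}}{|y_3|}-(\alpha-\lambda_3)\arctan\frac{y_2}{y_1},
\]
\[
\log\Bigl|\frac{y_2}{y_3}\Bigr|-(\lambda_1-\lambda_3)\frac{y_1}{y_2},\qquad\frac{y_1}{y_3}-\frac{y_2^2}{2y_3^2}.
\]
These correspond to a diagonal matrix, to eigenvalues $\alpha\pm i\beta$, and to Jordan blocks of size two and three. We treat the change of coordinates as an additional parameter. The same applies to $Y$.

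The two first integrals $(h_1,h_2)$ are local coordinates on $\Omega$, outside a set of dimension at most one. Apply cell decomposition to their graph, and recall Lemma \ref{l-basic}(iii). Up to a set of dimension at most one, $\cT$ is a bounded union of open sets on which $\tau$ is $C^1$ and $f>0$, and which $(h_1,h_2)$ maps diffeomorphically onto cells $\{h_1\in\mathcal I,\ g_-(h_1)<h_2<g_+(h_1)\}$. Here $\mathcal I$ is an interval, and we may assume that $g_\pm$ are continuous and monotone, or infinite. The remaining set splits into pieces of the first two kinds.

It remains to join two points $(s_0,t_0)$, $(s_1,t_1)$ of such a cell by an arc on which $h_1'$ and $h_2'$ have constant signs. If they have a coordinate in common, take the segment. Otherwise, by symmetry, let $s_0<s_1$ and $t_0<t_1$. On $[s_0,s_1]$ the functions $\max(g_-,t_0)<\min(g_+,t_1)$ are nondecreasing. Their convex combination with weight $(s-s_0)/(s_1-s_0)$ on the second is strictly increasing, and its graph joins the two points inside the cell. Its Bernstein polynomials of high degree do the same, and they have positive derivative.
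\end{proof}

A piece of the second kind is called a \emph{strip} if $\xi_0\eta_0>0$, $\xi_1\eta_1>0$ and $f_0=f_1=0$ along it. The piece itself is the \emph{entry side} of the strip, and its image by $\Phi$ is the \emph{exit side}. Both lie in $\Sigma$. We orient a strip so that $\xi_0,\eta_0>0$. It is \emph{direct} if $\xi_1,\eta_1>0$, and \emph{inverse} if $\xi_1,\eta_1<0$.

\begin{proposition}\label{p-strip}
A piece containing the starting points of two excursions is a strip.
\end{proposition}

\begin{proof}
Join the two points in the piece by an arc on which $\xi_0,\eta_0$ have constant signs. By Lemma \ref{l-jordan}(i) it is not transverse. It is not an orbit of $Y$, since by Lemma \ref{l-jordan}(ii) an $A$-excursion would then begin along $Y$.

Suppose that it is an orbit of $X$. Then $\gamma$ follows it. Decomposing $[A,B]x$ in the basis $x,Ax,Bx$, we get $\dot\phi=f+c(t)\phi$ along this arc, with $c$ continuous and $f\ge0$. So $\phi$, which is positive just after the first point, cannot vanish at the second. This is a contradiction.

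Hence $\xi_0\eta_0>0$, and $\eta_1\ne0$. The image of the arc by $\Phi$ is thus an embedded arc joining two points of $\gamma$, and it cannot be transverse. In an open piece we have $f_0>0\ge f_1$ and $q\le0$, so \eqref{e-key} would make it transverse. Therefore the piece is of the second kind. The image is not an orbit of $Y$, since an $A$-excursion would then end along $Y$. So $\xi_1\eta_1>0$. Now \eqref{e-key} gives $q>0$ wherever $(f_0,f_1)\ne(0,0)$. By the definition of $\cT$, we have $f_0=f_1=0$ on the whole piece.
\end{proof}

For a strip with lift $x(s)$, the map $(r,s,t)\mapsto e^re^{tA}x(s)$ is a local diffeomorphism into $\cC$. The form $\ell_{x(s)}e^{-tA}$ annihilates its partial derivatives in $s$ and $t$. In these coordinates, therefore,
\begin{equation}\label{e-r}
\dot r=-(1-u)\,\varphi(x(s),t)
\end{equation}
along every trajectory.

\subsection{The inverse case}

\begin{proposition}\label{p-inverse}
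At most one excursion starts in an inverse strip.
\end{proposition}

\begin{proof}
Suppose that excursions start at the parameters $s_1<s_2$. Choose the lift with $v(x(s_1))=1$. The curve $x(s)$ is a trajectory, and $y(s)$ is a trajectory run backwards. For $s\ge s_1$ and $0\le t\le\tau(s)$ we get
\[
1=v(y(s_1))\le v(y(s))\le v(e^{tA}x(s))\le v(x(s))\le1 .
\]
So $v=e^r$ for these values of $s$ and $t$. Fix a small $t>0$, and let $\sigma$ be the projection of $\{e^{tA}x(s):s_1\le s\le s_2\}$. This is an embedded arc, nowhere tangent to $X$. If $\gamma$ meets $\sigma$ at some $s>s_1$, then $r\equiv0$ on the worst-trajectory near that time, and \eqref{e-r} forces $u=1$. At $s=s_1$ we also have $u=1$. Thus $\gamma$ always crosses $\sigma$ in the same direction, and it does so at least twice. This contradicts Lemma \ref{l-jordan}(i).
\end{proof}

\subsection{The direct case}

\begin{proposition}\label{p-bounded}
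Assume {\bf (H1)}. The number of excursions in a period is bounded.
\end{proposition}

\begin{proof}
By Propositions \ref{p-strip} and \ref{p-inverse}, only a bounded number of excursions do not start in a direct strip. Choose a set $F\subset S$ of bounded cardinality which contains the endpoints of these excursions, a point of $\gamma$, the set $\gamma\cap\cZ$, and the limit points at both ends of the sides of all direct strips, for $A$ and for $B$. Enlarge it so that $\Sigma\setminus F$ is a one-dimensional $C^1$ submanifold. Each side then meets $\Sigma\setminus F$ in an open and closed subset. Hence:
\begin{itemize}
\item[($*$)] a connected subset of $\Sigma\setminus F$ which meets a side of a direct strip is contained in that side.
\end{itemize}
A trajectory whose projection runs in such a subset is a lift of the side, traversed with increasing parameter.

The function $\varphi(x,\cdot)$ is analytic. By o-minimality, there is an absolute constant $k$ such that it has at most $k$ zeros along a short arc, unless it vanishes identically. Let $F^*$ be the union of the sets $\Phi^{-i}(F)$, $0\le i\le k$, and of the analogous sets for $B$. It has bounded cardinality, since $\Phi$ is injective. As $\gamma$ is simple, it suffices to prove that a compact time interval on which $\gamma$ avoids $F^*$ contains fewer than $k$ excursions.

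Such an interval contains finitely many excursions. Otherwise infinitely many would start in one strip, with durations tending to $0$. Their starting points would accumulate at an end of the entry side, which belongs to $F$.

Suppose then that $]t_j,t_j'[$, $1\le j\le k$, are consecutive excursions in the interval. Let $\sigma_j=\gamma([t_j',t_{j+1}])$, which may be a point. We have $\phi=0$ on $[t_j',t_{j+1}]$, so $\sigma_j\subset\Sigma\setminus F$ by \eqref{e-zero}. By ($*$), $\sigma_j$ lies in the exit side of the strip of the $j$-th excursion.

\medskip\noindent{\bf Claim 1.} \emph{The $k$ excursions are all of the same type.}

\smallskip\noindent
Suppose that the $j$-th one is an $A$-excursion, and that the next one is a $B$-excursion. Let $x(s)$ be the lift of the strip for which the $j$-th excursion goes from $x(s_1)$ to $y(s_1)$. The next excursion starts at $y(s_2)$, for some $s_2\ge s_1$. At this point $By=(y'-\xi_1Ay)/\eta_1$. So, in the coordinates $(r,s,t)$, the field $B$ strictly increases $s$ and strictly decreases $t-\tau(s)$. For small $\eps>0$, the point $e^{\eps B}y(s_2)$ therefore has $s>s_1$ and $0<t<\tau(s)$, and $r<0$ by \eqref{e-r}. Thus $v(e^{\eps B}y(s_2))\le e^rv(x(s_1))<1$, a contradiction.

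\medskip
We may now assume that all of them are $A$-excursions. From here on $x(.)$ denotes the worst-trajectory again.

\medskip\noindent{\bf Claim 2.} \emph{For each $j$, the points $\Phi^i(\gamma(t_j))$, $0\le i\le k-j$, are defined and lie in entry sides of direct strips for $A$. Moreover $v(\Phi^{k-j+1}(x(t_j)))=1$.}

\smallskip\noindent
This is clear for $j=k$. Assume it for $j+1$. We show by induction on $i=0,\dots,k-j-1$ that $\Phi^i(\sigma_j)$ lies in the entry side of a direct strip. Indeed, it is a connected subset of $\Sigma$, by the previous step. It avoids $F$, because $\sigma_j$ avoids $F^*$. It contains $\Phi^i(\gamma(t_{j+1}))$, so ($*$) applies.

In a direct strip, $\Phi$ maps trajectories along the entry side to trajectories along the exit side. Hence $\Phi^{k-j}(x(t_{j+1}))$ can be reached from $\Phi^{k-j}(x(t_j'))=\Phi^{k-j+1}(x(t_j))$. This gives
\[
1=v(x(t_j))\ge v(\Phi^{k-j+1}(x(t_j)))\ge v(\Phi^{k-j}(x(t_{j+1})))=1,
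\]
and proves the claim.

\medskip
For $j=1$, the claim says that $v$ is constant on the $A$-arc from $x(t_1)$ to $\Phi^k(x(t_1))$. This arc is short, by Lemma \ref{l-basic}(ii). But $\varphi(x(t_1),\cdot)$ has $k+1$ zeros on it and does not vanish identically. This contradicts the choice of $k$.
\end{proof}

\subsection{Proof of Proposition \ref{p-crit} and of case B}\label{ss-B}

Under {\bf (H1)}, the zero set of $\phi$ has a bounded number of components per period. On a component which is not a point, $\gamma$ lies in $(\Sigma\cap\Omega)\cup\cZ$, by \eqref{e-zero}. Cut $\gamma$ at the points of $\cZ$, and at the points and the ends of the arcs of our partition of $\Sigma\cap\Omega$. This requires a bounded number of cuts, since $\gamma$ is simple. Each remaining piece of such a component runs in a single arc of the partition, which cannot be transverse. So the piece is a singular arc, or a bang arc, which is short by Lemma \ref{l-basic}(ii). Thus \emph{the worst-trajectory is an $N$-cycle, for an absolute constant $N$.}

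Now drop {\bf (H1)}. Let $\mathcal U$ be the set of pairs which have an $N$-cycle, or for which some $M_u$ is not Hurwitz. We have shown the first inclusion in
\[
\{\Lambda=0\}\subset\mathcal U\subset\{\Lambda\ge0\},
\]
and the second is obvious. Therefore
\begin{equation}\label{e-max}
\Lambda(A,B)=\max\{\lambda:\ (A-\lambda I,B-\lambda I)\in\mathcal U\}.
\end{equation}
This implies Proposition \ref{p-crit}.

The relation ``$x$ and $y$ are the ends of a short bang arc'' is definable in $(A,B,x,y)$. Let $P(s)$ be a branch, oriented so that $\xi,\eta>0$. The points $x,y$ are the ends of a singular arc along $P$ if and only if, for some parameter interval $]s_0,s_1[$,
\[
P(s_0^+)=\frac x{|x|},\quad P(s_1^-)=\frac y{|y|},\quad\int_{s_0}^{s_1}(\xi+\eta)\,ds<\infty,\quad\log\frac{|y|}{|x|}=\int_{s_0}^{s_1}\langle(\xi A+\eta B)P,P\rangle\,ds .
\]
The integrands are semialgebraic, so this relation is definable by \cite{CLR}. An $N$-cycle is a closed chain of at most $N$ such relations. Hence $\mathcal U$ is definable, and so is $\Lambda$, by \eqref{e-max}. Real $2\times2$ pairs are a special case of complex ones. Case {\bf B} of Theorem \ref{t-main} now follows from Lemma \ref{l-normal}. \qed

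\section{The wild cases}\label{s-wild}

We write $t^+=\max(t,0)$.

\subsection{The C1-case: resonances}

Assume {\bf (H0)} and $\operatorname{rank}\fk\ge2$. Let $K\subset SO(n)$ be the connected group with Lie algebra $\fk$. It is compact. Let $H\in\fa$ represent $\chi$ for the Killing form $(\cdot,\cdot)$. No weight is longer than $\chi$. So the largest eigenvalue of the symmetric matrix $H$ is $c_0=(H,H)$, and its eigenspace $W$ is the weight space of $\chi$.

\begin{lemma}\label{l-torus}
There are a torus $k_\theta=\exp(\theta_1K_1+\theta_2K_2)$ in $K$, with $\theta\in(\R/\Z)^2$, and a finite set $Z\subset(\R/\Z)^2$, such that $x\in W\setminus\{0\}$ and $k_\theta x\in W$ imply $\theta\in Z$.
\end{lemma}

\begin{proof}
Let $x\in W$ be a unit vector and $D\in\fp$. The component of $D$ orthogonal to $\fa$ is a sum of root vectors, which map $W$ into the other weight spaces. Hence $\langle Dx,x\rangle=(D,H)$. If $k\in K$ and $kx\in W$, it follows that $(D,H)=(k^{-1}Dk,H)$ for all $D\in\fp$. So $k$ commutes with $H$. It therefore suffices to find a maximal torus of $K$ which meets the centralizer of $H$ in a finite group.

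Fix a maximal torus $\mathbb T$. The subspaces $\fp_i$ belonging to the simple ideals of $\fs$ are irreducible and pairwise inequivalent $K$-modules, and $H$ has a nonzero component in each of them. So the orbit $\{kHk^{-1}:k\in K\}$ spans $\fp$. This orbit is a connected analytic manifold. Hence it contains a point $H'$ with a nonzero component in every isotypic component of $\fp$ under $\mathbb T$. An element of the Lie algebra of $\mathbb T$ which commutes with $H'$ then commutes with $\fp$, and so it is zero. Thus the stabilizer of $H'$ in $\mathbb T$ is finite. A conjugate of $\mathbb T$ has the required property.
\end{proof}

For $c<c_0$ and a unit vector $x$, set
\[
Q(x)=(\langle Hx,x\rangle-c)^+,\qquad m=\max_{|x|=1}\int_{(\R/\Z)^2}Q(k_\theta x)\,d\theta>0 .
\]
Choose a maximizer $x_c$. Moving it along its orbit, we may assume $Q(x_c)>0$. By compactness and Lemma \ref{l-torus}, as $c\to c_0$ the support of $\theta\mapsto Q(k_\theta x_c)$ is eventually contained in any given neighborhood of $Z$.

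Fix an integer $k$. For each $\omega\in\{1,\dots,k\}$, one of the closed curves $t\mapsto(t,\omega t+\theta_2)$ misses $Z$. Fix $c$ so close to $c_0$ that these $k$ curves also miss the support. For a given $\omega$, the integral of $Q(k_\theta x_c)$ over $t\mapsto(t,\omega t+\theta_2)$ is a continuous function of $\theta_2$. It has mean $m>0$ and vanishes somewhere, so it exceeds $m$ somewhere. Write $L_\omega=K_1+\omega K_2$. We obtain a number $m'>m$ and unit vectors $y_\omega$ with
\begin{equation}\label{e-res}
\int_0^1Q(e^{tL_\omega}y_\omega)\,dt>m',\qquad\omega=1,\dots,k .
\end{equation}
Consider the straight line in $\fg\times\fg$ given by
\[
A(\omega)=L_\omega+\eps(H-cI)-\eps m'I,\qquad B(\omega)=L_\omega-\eps m'I .
\]

Let first $\omega\in\{1,\dots,k\}$. Take $u(t)=1$ where $Q(e^{tL_\omega}y_\omega)>0$, and $u(t)=0$ elsewhere. This function has period $1$. The monodromy matrix is $I+\eps(D-m'I)+O(\eps^2)$, where
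\[
D=\int_0^1u(t)\,e^{-tL_\omega}(H-cI)e^{tL_\omega}\,dt .
\]
The matrix $D$ is symmetric, and by \eqref{e-res} it has an eigenvalue larger than $m'$. So the system is not GUAS for small $\eps>0$.

Let now $\omega$ be irrational. By equidistribution there is $T$ such that $\frac1T\int_0^TQ(e^{tL_\omega}x)\,dt<(m+m')/2$ for every unit vector $x$. Along any trajectory,
\[
\frac d{dt}\log|x|\le\eps\bigl(Q(x/|x|)-m'\bigr),\qquad\frac{x(t)}{|x(t)|}=e^{tL_\omega}\frac{x(0)}{|x(0)|}+O(\eps)\quad\text{on }[0,T].
\]
For small $\eps$, the norm decreases by a fixed factor in time $T$, and the system is GUAS.

One value of $\eps$ works for the $2k$ parameters $\omega=j$ and $\omega=j+1/\sqrt2$, $1\le j\le k$. Hence $\fg$ is wild. \qed

\subsection{The C2-case: trains of pulses}

Assume {\bf (H0)}, $\fs=\fsl_3(\R)$ and $a,b>0$. Extend $\rho$ to all $3\times3$ matrices by $\rho(I)=(a-b)I$. Then \eqref{e-norm} remains valid for $A_0,B_0$ of arbitrary trace. Define $\kappa\in]0,1[$ and $\psi_0\in]\pi/2,\pi[$ by
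\[
\kappa=\frac b{2a+b},\qquad\cos\psi_0=-\kappa .
\]
Given positive parameters $c,d,\sigma,\omega,\eps$, let $\psi=\psi_0+\omega\sigma$ and
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
\mathbf q=\begin{pmatrix}\cos\frac\psi2\\[1mm]\sin\frac\psi2\end{pmatrix},\quad
\mathbf p=\frac1{(a+\frac b2)\,\omega\sin\psi_0}\begin{pmatrix}\cos\frac\psi2\\[1mm]-\sin\frac\psi2\end{pmatrix},\quad
D=\begin{pmatrix}0&0\\0&\frac d{b\omega^2}\end{pmatrix}.
\]
With respect to the splitting $\R^3=\R\oplus\R^2$, set
\[
B_0=\begin{pmatrix}0&0\\0&-I+\omega J\end{pmatrix},\qquad
A_0=B_0+\begin{pmatrix}0&\eps\mathbf p^T\\\eps\mathbf q&\eps^2D\end{pmatrix},
\]
\begin{equation}\label{e-pair}
A=\rho(A_0)+(\eps^2c-b)I,\qquad B=\rho(B_0)-bI .
\end{equation}
We compute $\Lambda(A,B)$ through successive limits.

\begin{lemma}\label{l-limit}
For the pair \eqref{e-pair},
\[
\lim_{\omega\to0}\ \lim_{\eps\to0}\ \frac{\pi\Lambda(A,B)}{\omega\eps^2}=F(c,d,\sigma):=\sup_{0\le u\le1}\Bigl\{\int_\R(c-dt^2)u(t)\,{\rm d}t-\iint_{s<t}(\sigma+t-s)e^{s-t}u(t)u(s)\,{\rm d}s\,{\rm d}t\Bigr\},
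\]
where the supremum is taken over compactly supported $u$.
\end{lemma}

\begin{proof}
Let $g(t)$ be the transition matrix of the convexified system for $(A_0,B_0)$. Write $g(t)x(0)=x_0(t)\,(1,\eps z)$ and $g(t)^{-T}y(0)=y_0(t)\,(-\eps w,\zeta)$, with $x_0,y_0>0$, $z,\zeta\in\R^2$, $|\zeta|=1$ and $w\in\R$. A direct computation gives
\[
\dot x_0/x_0=\eps^2u\,\mathbf p\cdot z,\qquad\dot y_0/y_0=1+\eps^2u\,(w\,\mathbf p\cdot\zeta-\zeta\cdot D\zeta),
\]
and, in the region $|z|,|w|\le2$,
\begin{equation}\label{e-red}
\dot z=(-I+\omega J)z+u\mathbf q+O(\eps^2),\qquad\dot w=-w+u\,\mathbf q\cdot\zeta+O(\eps^2),\qquad\dot\zeta=\omega J\zeta+O(\eps^2).
\end{equation}
For small $\eps$ this region is forward invariant. The corresponding initial vectors $x(0)$ and $y(0)$ fill cones with nonempty interior. So they realize $\|g(t)\|$ and $\|g(t)^{-1}\|$, up to factors independent of $t$ and $u(.)$. By \eqref{e-norm},
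\begin{equation}\label{e-gain}
\frac{\Lambda(A,B)}{\eps^2}=\lim_{T\to\infty}\frac1T\sup\int_0^Tu\,\bigl(c+a\,\mathbf p\cdot z+b\,w\,\mathbf p\cdot\zeta-b\,\zeta\cdot D\zeta\bigr)\,{\rm d}t ,
\end{equation}
where the supremum is over $u(.)$ and over the initial states in the region.

Put $\eps=0$ in \eqref{e-red}. After a shift of time, $\zeta=(\cos\omega t,\sin\omega t)$. Solve for $z$ and $w$. Up to a term bounded independently of $T$, the integral in \eqref{e-gain} becomes
\[
\mathcal J(u)=\int\Bigl(c-d\,\frac{\sin^2\omega t}{\omega^2}\Bigr)u(t)\,{\rm d}t-\iint_{s<t}\mathcal K_\omega(t,s)u(t)u(s)\,{\rm d}s\,{\rm d}t,
\]
\begin{align*}
\mathcal K_\omega(t,s)&=-e^{s-t}\bigl(a\,\mathbf p\cdot e^{\omega(t-s)J}\mathbf q+b\,(\mathbf p\cdot\zeta(t))(\mathbf q\cdot\zeta(s))\bigr)\\
&=-e^{s-t}\,\frac{\cos(\psi_0+\omega(\sigma+t-s))+\kappa\cos\omega(t+s)}{\omega\sin\psi_0}.
\end{align*}
Let $\mathcal J^*(T)$ be the supremum of $\mathcal J$ over the controls supported in $[0,T]$. A change of the initial phase amounts to a time shift of at most $2\pi/\omega$. So, for $\eps=0$ and for every initial state, the supremum of the integral over $u(.)$ is $\mathcal J^*(T)+O(1)$. For $\eps>0$ this changes by at most $C_T\eps^2$. Cutting time into blocks of length $T$, and optimizing on each block from the state reached, we get
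\[
|\Lambda/\eps^2-\mathcal J^*(T)/T|\le C/T+C_T\eps^2/T .
\]
Hence $\lim_{\eps\to0}\Lambda/\eps^2$ and $\lim_{T\to\infty}\mathcal J^*(T)/T$ exist and have the same value $G_\omega$.

Now let $\omega\to0$. The functional $\mathcal J$ is invariant under translation by $\pi/\omega$. Its linear coefficient is positive only on windows of bounded length, centered at the multiples of $\pi/\omega$. On compact sets, this coefficient tends uniformly to $c-dt^2$, and $\mathcal K_\omega$ tends uniformly to $(\sigma+t-s)e^{s-t}$. Moreover $\mathcal K_\omega\ge0$ whenever $\omega(\sigma+t-s)\le2(\pi-\psi_0)$, since the first cosine is then at most $-\kappa$. For any fixed $\delta>0$, the pairs with $t-s\ge\delta/\omega$ contribute $O(\omega^{-1}e^{-\delta/\omega})$ per unit time.

Up to this negligible error, we get an upper bound for $\mathcal J$ by discarding $u$ outside the windows and all the interactions between distinct windows. This gives $\limsup\pi G_\omega/\omega\le F$. Repeating a compactly supported control with period $\pi/\omega$ gives $\liminf\pi G_\omega/\omega\ge F$.
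\end{proof}

For small $\sigma$, the kernel in $F$ is small at distance zero and at distances beyond $\log(1/\sigma)$, and comparatively large in between. So the best controls concentrate in pulses which keep a minimal distance from each other.

\begin{lemma}\label{l-pulses}
For $r>0$, with $L=\log(1/\sigma)$,
\[
\lim_{\sigma\to0}\ \lim_{\delta\to0}\ \frac{2\sigma}{\delta^2}\,F(\delta r^2,\delta L^{-2},\sigma)=\mathcal H(r):=\max_\theta\sum_{j\in\Z}\bigl((r^2-(j+\theta)^2)^+\bigr)^2 .
\]
\end{lemma}

\begin{proof}
The kernel is positive, so we may assume that $u$ is supported in $[-Lr,Lr]$. Replacing $u$ by $\delta u$ shows that the limit $\delta\to0$ just removes the constraint $u\le1$. The resulting functional is weakly continuous on the positive measures on this interval. So we may maximize it over finite sums of masses $m_i/\sigma$ placed at points $Lt_i$. The inner limit is therefore
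\begin{equation}\label{e-atoms}
\sup_{t_i,\ m_i\ge0}\Bigl\{2\sum_i(r^2-t_i^2)m_i-\sum_{i,j}\mathcal K(|t_i-t_j|)\,m_im_j\Bigr\},\qquad\mathcal K(t)=\Bigl(1+\frac{Lt}\sigma\Bigr)\sigma^t .
\end{equation}
We have $\mathcal K(0)=1$, and $\mathcal K(t)\to0$ for $t>1$ as $\sigma\to0$. Take $t_j$ in an arithmetic progression of step slightly larger than $1$, and $m_j=(r^2-t_j^2)^+$. This shows that the lower limit of \eqref{e-atoms} is at least $\mathcal H(r)$.

Conversely, $\mathcal K$ is log-concave and $\mathcal K(1)=\sigma+L\ge1$. So $\mathcal K\ge1$ on $[0,1]$, and we can only increase \eqref{e-atoms} by replacing $\mathcal K$ with the indicator function of $[0,1[$. We now use the merging argument of Motzkin and Straus \cite{MS}. If $|t_i-t_j|<1$, the new functional is affine under transfers of mass between $t_i$ and $t_j$. So one of the two masses can be moved onto the other without loss.

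We end with points at mutual distances at least $1$, and a value at most $\sum_i((r^2-t_i^2)^+)^2$. Number these points in increasing order, so that $t_0=\theta$ is closest to $0$. Then $|t_j|\ge|j+\theta|$ for all $j$, and the sum is at most $\mathcal H(r)$.
\end{proof}

\begin{lemma}\label{l-osc}
Let $\mathcal P(r)=\frac{16}{15}r^5+\frac1{16}r^2$. For large $r$, we have $\mathcal H(r)<\mathcal P(r)$ if $r\in\Z$, and $\mathcal H(r)>\mathcal P(r)$ if $r\in\Z+\frac14$.
\end{lemma}

\begin{proof}
For $k\ne0$,
\[
\int_{-r}^r(r^2-t^2)^2\cos kt\,{\rm d}t=-\frac{16r^2\sin kr}{k^3}-\frac{48r\cos kr}{k^4}+\frac{48\sin kr}{k^5}.
\]
By Poisson summation, the sum defining $\mathcal H(r)$ equals, uniformly in $\theta$,
\[
\frac{16}{15}r^5-\frac{4r^2}{\pi^3}\sum_{j\ge1}\frac{\sin(2\pi jr)\cos(2\pi j\theta)}{j^3}+O(r).
\]
For $r\in\Z$ the middle term vanishes for every $\theta$. For $r\in\Z+\frac14$ and $\theta=\frac12$ it equals $r^2/8$, because $1-3^{-3}+5^{-3}-\dots=\pi^3/32$.
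\end{proof}

We can now conclude. Given $k$, choose $r_1<\dots<r_k$ at which $\mathcal H-\mathcal P$ is alternately negative and positive. In \eqref{e-pair} take $c=\delta r^2$ and $d=\delta L^{-2}$, and call the resulting pair $(A(r),B)$. By Lemmas \ref{l-limit} and \ref{l-pulses}, we can choose successively $\sigma$, $\delta$, $\omega$ and $\eps$ so small that, with $\varsigma=\delta^2\omega\eps^2/(2\pi\sigma)$, the number $\Lambda(A(r_i),B)/\varsigma-\mathcal P(r_i)$ has the sign of $\mathcal H(r_i)-\mathcal P(r_i)$ for every $i$. The curve
\[
r\longmapsto\bigl(A(r)-\varsigma\mathcal P(r)I,\ B-\varsigma\mathcal P(r)I\bigr)
\]
in $\fg\times\fg$ has degree five, and it is alternately GUAS and not GUAS at $r_1,\dots,r_k$. Hence $\fg$ is wild. This completes the proof of Theorem \ref{t-main}. \qed

\begin{thebibliography}{99}\small

\bibitem{AG} A.~A. Agrachev and R.~V. Gamkrelidze, Symplectic geometry for optimal control, in \emph{Nonlinear Controllability and Optimal Control}, Dekker, 1990, 263--277.

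\bibitem{AL} A.~A. Agrachev and D. Liberzon, Lie-algebraic stability criteria for switched systems, \emph{SIAM J. Control Optim.} 40 (2001), 253--269.

\bibitem{BB} M. Balde and U. Boscain, Stability of planar switched systems: the nondiagonalizable case, \emph{Commun. Pure Appl. Anal.} 7 (2008), 1--21.

\bibitem{BBM} M. Balde, U. Boscain and P. Mason, A note on stability conditions for planar switched systems, \emph{Internat. J. Control} 82 (2009), 1882--1888.

\bibitem{Bar} N.~E. Barabanov, An absolute characteristic exponent of a class of linear nonstationary systems of differential equations, \emph{Siberian Math. J.} 29 (1988), 521--530.

\bibitem{BM} J. Bochi and I.~D. Morris, A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to switched systems, arXiv:2601.05863.

\bibitem{Bos} U. Boscain, Stability of planar switched systems: the linear single input case, \emph{SIAM J. Control Optim.} 41 (2002), 89--112.

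\bibitem{BP} U. Boscain and B. Piccoli, \emph{Optimal Syntheses for Control Systems on 2-D Manifolds}, Springer, 2004.

\bibitem{CGM} Y. Chitour, M. Gaye and P. Mason, Geometric and asymptotic properties associated with linear switched systems, \emph{J. Differential Equations} 259 (2015), 5582--5616.

\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000), 884--888.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DMM} L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, \emph{Ann. of Math.} 140 (1994), 183--205.

\bibitem{Kna} A.~W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.

\bibitem{Koz} V.~S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, \emph{Automat. Remote Control} 51 (1990), 754--759.

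\bibitem{LHM} D. Liberzon, J.~P. Hespanha and A.~S. Morse, Stability of switched systems: a Lie-algebraic condition, \emph{Systems Control Lett.} 37 (1999), 117--122.

\bibitem{MBC} P. Mason, U. Boscain and Y. Chitour, Common polynomial Lyapunov functions for linear switched systems, \emph{SIAM J. Control Optim.} 45 (2006), 226--245.

\bibitem{Mor} I.~D. Morris, Stability with respect to periodic switching laws does not imply global stability under arbitrary switching, arXiv:2510.08074.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, \emph{Canad. J. Math.} 17 (1965), 533--540.

\bibitem{PR} E.~S. Pyatnitskiy and L.~B. Rapoport, Criteria of asymptotic stability of differential inclusions and periodic motions of time-varying nonlinear control systems, \emph{IEEE Trans. Circuits Systems I} 43 (1996), 219--229.

\bibitem{SLL} I.~O. Shevchenko, J. Liu and X. Liu, Uniform stability of continuous-time switched linear systems is undecidable, arXiv:2612.44214.

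\bibitem{Sus} H.~J. Sussmann, The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case, \emph{SIAM J. Control Optim.} 25 (1987), 868--904.

\bibitem{Wir} F. Wirth, The generalized spectral radius and extremal norms, \emph{Linear Algebra Appl.} 342 (2002), 17--40.

\end{thebibliography}
\end{document}
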